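# SHARP MINIMAX ERROR FOR COMPLETING INCOHERENT FULL-RANK MATRICES IN THE SPARSE LIMIT BY A RANK-INCREASING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider completing an $n\times n$ matrix, possibly of full rank, from $d$ random entries per row, in the limit $n\to\infty$ followed by $d\to\infty$. The rows and columns have independent latent factors with unknown distributions, subject to moment conditions that express incoherence. We give one polynomial-time algorithm that needs no knowledge of these distributions, the singular values or the noise level. Outside a vanishing fraction of rows and columns, its mean squared error is bounded by an explicit function of the singular values. Matching lower bounds give the exact minimax constants over Schatten balls, with or without noise, and over power-law spectra without noise. For example, the noiseless minimax error over the nuclear-norm ball is $(32/27+o(1))/d$. The guarantees are asymptotic, and the algorithm is not meant to be practical.

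**Key words.** matrix completion, low-rank approximation, minimax risk, increasing rank strategy, belief propagation

**AMS subject classifications.** 15A83, 62C20, 60B20, 68W20

## 1. Introduction

Matrices met in applications seldom have exactly low rank. Wen, Yin and Zhang [24] completed such matrices by fitting a product $XY$ to the observed entries and raising the inner dimension whenever progress stalled. On full-rank matrices with singular values $a^{-3}$ or $e^{-0.3a}$, their code LMaFit was much more accurate than the nuclear-norm solvers they tried. They noted that no theory covered this problem. We ask what error an efficient algorithm can guarantee when it is told nothing about the matrix, and whether any estimator can do better.

Let
$$M_{ij}=\sum_{a\ge1}\sigma_a u_{ia}v_{ja},\qquad \sigma_1\ge\sigma_2\ge\dots\ge0,\qquad 0<\sum_a\sigma_a^2<\infty. \tag{1.1}$$
The *labels* $u_i$ and $v_j$ are independent, with laws $\pi$ and $\pi'$, and $\mathbb E uu^\top=\mathbb E vv^\top=I$. Every matrix $f(s_i,t_j)$ with a square-integrable kernel and i.i.d. latent positions has this form. The $\sigma_a$ are the limiting singular values of $M/n$, and we put $\Sigma=\operatorname{diag}(\sigma_a)$.

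Let $Z$ be $M$ plus i.i.d. Gaussian noise of variance $\Delta\ge0$. Each entry of $Z$ is observed independently with probability $d/n$.

We call the model *$\mu$-incoherent* if $M_{11}$ has finite moments of all orders and both label laws satisfy
$$\operatorname{Var}(u^\top Bu)\le\mu\|B\|_F^2\quad\text{for every finitely supported symmetric }B. \tag{1.2}$$
Gaussian labels have $\mu=2$. Condition (1.2) also holds for centered independent coordinates with bounded fourth moments, and for isotropic laws satisfying a Poincaré inequality. It requires neither symmetry nor independence of the coordinates.

The error is described by the following curve. Let $g(x)=x$ for $x\le1$ and $g(x)=2-1/x$ for $x\ge1$, and define
$$N(\theta)=\frac\Delta\theta+\sum_a g\Big(\frac{\sigma_a^2}\theta\Big),\qquad \theta(d)=\inf\{\theta>0:N(\theta)\le d\},\qquad D(d)=d\,\theta(d)-\Delta. \tag{1.3}$$
Equivalently, $D=\sum_a\sigma_a^2(1-q_a^2)$ with $q_a=(1-\theta/\sigma_a^2)_+$. A component far above the level $\theta$ uses two observations per row, and one below it acts as noise.

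An estimator returns a matrix $\widehat M$ and sets $\mathcal I,\mathcal J$ of at least $(1-1/d)n$ rows and columns. Its *full error* is $n^{-2}\|\widehat M-M\|_F^2$. Its *trimmed error* is the same sum restricted to $\mathcal I\times\mathcal J$. Trimming discounts rare rows that have few observations.

Our main result, Theorem 4.2, is an algorithm that receives only the sample and $d$. For every $d^c$-incoherent model with $d\ge d_0$, its expected trimmed error is at most $D((1-d^{-c})d)+o(1)$ as $n\to\infty$. Here $c>0$ and $d_0$ are absolute constants. No spectral gap or condition number enters.

Section 5 proves lower bounds for Gaussian labels, valid for all estimators. For any fixed $\mu\ge2$, the two sides give the following minimax errors as $d\to\infty$, where $0<p<2$, $\alpha>1/2$, $b>0$ and
$$\kappa_p=\frac4{2+p}\Big(\frac{2p}{2+p}\Big)^{p/2}.$$

| Singular values | Noise | Minimax error |
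|---|---|---|
| $\sum_a\sigma_a^p\le1$ | $\Delta=0$ | $\sim\kappa_p^{2/p}\,d^{1-2/p}$ |
| $\sum_a\sigma_a^p\le1$ | fixed $\Delta>0$ | $\sim\kappa_p(\Delta/d)^{1-p/2}$ |
| $\sigma_a\le a^{-\alpha}$ | $\Delta=0$ | $\sim\big(\tfrac{8\alpha^2}{4\alpha^2-1}\big)^{2\alpha}d^{1-2\alpha}$ |
| $\sigma_a\le e^{-ba}$ | $\Delta=0$ | $e^{-(b+o(1))d}$, trimmed error |

The same algorithm attains every line. These results are analogues of Pinsker's theorem [19] for matrix completion.

Some condition like (1.2) is needed. Labels uniform on $\{\pm\sqrt r e_a:a\le r\}$ satisfy it with $\mu=r$. With rank $r$, no noise and $d=3r$, the curve gives $D=0$. Yet about an $e^{-3}$ fraction of the rows contain no observed nonzero entry, so their signs cannot be recovered.

For exactly low-rank matrices, guarantees with unspecified constants are known from $O(n)$ entries [14, 8] and in nearly linear time [13]. Nonconvex methods now reach the optimal or nearly optimal order for exact recovery [11, 3]. For approximately low-rank matrices, error rates are given in [15, 18, 7, 25]. These determine the error at best up to constant factors. Sharp results in the sparse regime concern the detection of individual components [2], following the predictions of [21].

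The closest work on exact error curves uses state evolution. Kabashima et al. [12] derived nonrigorous predictions for completion with a known prior. Xu et al. [26] proved exact asymptotics for matrix sensing at proportional rank, and Defilippis et al. [5] extended such equations heuristically to power laws. The function $g$ is the loss of the optimal singular value shrinker [9], which Romanov and Gavish [20] used in message passing. Thus (1.3) is the curve that these heuristics suggest for Gaussian factors. To our knowledge, it has not been shown to be a distribution-free guarantee attainable in polynomial time, and the minimax constants above are new.

The proof has two main new parts. One is a matrix supermartingale that controls posterior means under an arbitrary incoherent prior. The other removes, in polynomial time, the side information that message passing needs in order to start. We borrow the barrier method of [1, 22], with a pause in the spirit of [4]. We also use local refinement of a weak global estimate [17], the area argument for mutual information [6], and universal search [16].

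Section 2 describes the algorithm. Section 3 analyzes estimation on a tree, and section 4 proves the error bound. Section 5 contains the lower bounds and minimax constants. Section 6 compares (1.3) with the computations of [24].

## 2. A rank-increasing scheme

Throughout, $\varepsilon=d^{-c_0}$ for a small absolute constant $c_0$, and $c=c_0/20$. For a unit eigenvector $e$ of $\Sigma$, write $u_e=\langle u,e\rangle$.

### 2.1. Masks and local rules

A *mask of density $x$* contains each position independently with probability $x/n$. We first set aside a random $\varepsilon$-fraction of the sample for validation. By assigning each remaining position to a random collection of masks, we obtain independent masks: a *main* mask of density $(1-3\varepsilon)d$, and *reserve* masks of total density at most $\varepsilon d$.

The main mask is a bipartite graph. A ball of fixed radius in it, with its labels, converges in total variation to a Poisson Galton–Watson tree. Averages of bounded functions of such balls converge in probability to their expectations on the tree.

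A *local rule* is a function of the observable data in a ball and of auxiliary random marks. We require it to be piecewise constant with finitely many rational parameters, and to vanish on balls above a fixed size. There are countably many local rules. They approximate every square-integrable function of the data in a tree of finite depth.

### 2.2. Seeds

A vector $f\in[-1,1]^n$ indexed by rows may depend on the main mask in a complicated way. A new reserve mask converts it into independent side information.

Let $\psi_L$ clip its argument to $[-L,L]$ and divide it by $L$. Each column $j$ picks one of its reserve entries $(i,j)$ at random and draws a sign with mean $f_i\psi_L(Z_{ij})$. If it has no reserve entry, it draws a fair sign. We call these signs *seeds*. Given $Z$, the labels and all earlier steps, they are independent, with means $\nu\hat m_j$. Here $\nu$ is the probability of having a reserve entry, and
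$$\hat m_j=n^{-1}\sum_if_i\psi_L(Z_{ij}).$$

**Lemma 2.1.** *There is a compact set $\mathcal M_L\subset L^2(\pi')$ of functions bounded by $1$ with the following property. For each $\gamma>0$ it has a finite subset such that, with probability $1-o(1)$, for every $f$ the vector $\hat m$ is within $\gamma$ in root mean square of $(m(v_j))_j$ for some $m$ in this subset. For a fixed unit eigenvector $e$ with eigenvalue $\sigma$,*
$$L\,\mathbb E[v_em(v)]=\frac\sigma n\sum_if_iu_{ie}+O(L^{-1}+L\gamma)+o(1). \tag{2.1}$$

*Proof.* Let $k(u,v)$ be the mean of $\psi_L(Z_{11})$ given the labels, and let
$$\mathcal M_L=\Big\{\int k(u,\cdot)\varphi(u)\,\pi(du):|\varphi|\le1\Big\}.$$
This set is compact because $k$ is Hilbert–Schmidt. The matrix with entries $\psi_L(Z_{ij})-k(u_i,v_j)$ has norm $O(\sqrt n)$. Approximate $k$ in $L^2$ by a kernel that is constant on finitely many blocks, and take $\varphi$ to be the block averages of $f$. This proves the first assertion.

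For (2.1), multiply $\hat m_j$ by $v_{je}$ and average over $j$. Clipping changes $Z_{11}$ by $O(1/L)$ in $L^2$, and $\mathbb E[Z_{11}v_{1e}\mid u_1]=\sigma u_{1e}$. ∎

A *hint* is a finite tuple $h=(m_1,\dots,m_s)$ of functions bounded by $1$. Its *ideal seeds* are conditionally independent signs with means $m_l(v_j)$. We generate actual and ideal seeds from the same independent uniform variables. The seeds *follow $h$ within $\gamma$* if the two kinds differ in at most $\gamma n$ columns. In that case averages of local rules differ from their ideal values by an amount that tends to zero with $\gamma$.

Let $\mathcal W\subset\ell^2$ be the span of the vectors $\mathbb E[v\,m_l(v)]$. The *index* of $h$ is the largest $k$ such that, for every eigenvalue $\lambda$ of $\Sigma$, the projection of $\mathcal W$ on its eigenspace has dimension at least $\#\{a\le k:\sigma_a=\lambda\}$. Having index at least $k$ is an open condition, and it is unchanged by rescaling the $m_l$.

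### 2.3. Shrinking a subspace

Fix $\beta\in(0,1/2)$ and $\zeta>0$. Given an orthogonal projection $\Pi_0$ of rank at most $\rho n$, put
$$\rho_m=\rho^{(1+\beta/4)^m},\qquad \lambda_m=\rho_m^{1/2-\beta/2}.$$
In round $m$, let $A_m$ be $Z$ clipped at level $\rho_m^{-\beta/100}$ and divided by $n$. Two new reserve masks of density $\zeta2^{-m-2}$ give independent unbiased estimates $A',A''$ of $A_m$.

Let $\Pi_{m+1}$ project onto the left singular vectors of $\widehat S=\Pi_mA'A''^\top\Pi_m$ whose singular values exceed $\lambda_m$. The first round with $n\rho_m^{2-\beta/2}<1$ uses the threshold $\lambda_0$ instead, and is the last.

**Lemma 2.2.** *Let $e$ have eigenvalue $\sigma>0$, and put $a=(u_{ie}/\sqrt n)_i$. For small enough $\rho$, the following holds except with probability $\zeta+o(1)$. If $\|\Pi_0a\|^2\ge\rho^{1/2-\beta}$, then the final projection $\Pi$ has rank bounded independently of $n$, and $\|\Pi a\|\ge\|\Pi_0a\|/2$.*

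*Proof.* Let $h_0=(v_{je}/(\sigma\sqrt n))_j$. The law of large numbers gives $\|Zh_0/n-a\|=o(1)$, so we may replace $a$ by $Zh_0/n$. Applied to one sufficiently high moment of the entries, it also gives $\|A_m-Z/n\|_F\le C\rho_m$ for all $m$. Constants here do not depend on $\rho$.

Suppose that $\Pi_m$ has rank at most $\rho_mn$, and let $S=\Pi_mA_mA_m^\top\Pi_m$. For small $\rho$, the entries of $A'$ and $A''$ have variance at most $w/n$, where $w=\rho_m^{-\beta/20}$. Hence a column of $\Pi_m(A'-A_m)$ has expected squared norm at most $w\rho_m$. Expanding the product and using $\rho_m\ge1/n$ gives, for any fixed unit vector $h$,
$$\mathbb E\|\widehat S-S\|_F^2\le nw^2\rho_m^2+Cw\rho_m,\qquad \mathbb E\|(\widehat S-S)h\|^2\le Cw^2\rho_m.$$
Except with probability $C\rho_m^{\beta/8}$, we therefore have
$$\|\widehat S\|_F^2\le C+n\rho_m^{2-\beta/4},\qquad \|(\widehat S-S)h\|\le\lambda_m.$$
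The first inequality bounds the next rank by $\rho_{m+1}n$ in an ordinary round, and by $C/\lambda_0^2$ in the last round.

Let $\lambda$ be the threshold in use and put $y=(S+\lambda I)^{-1}\Pi_mA_mh_0$. Then $\|y\|\le C/\sqrt\lambda$, and
$$\Pi_mA_mh_0=\widehat Sy+(S-\widehat S)y+\lambda y.$$
Take $h=y/\|y\|$. Each of the three terms has norm at most $\lambda\|y\|$ after multiplication by $I-\Pi_{m+1}$. Thus
$$\|\Pi_{m+1}a\|\ge\|\Pi_ma\|-C\sqrt\lambda.$$
The total loss is $O(\rho^{1/4-\beta/4})$, which is less than $\|\Pi_0a\|/2$ for small $\rho$. The failure probabilities sum to less than $\zeta$. ∎

These operations make up the following scheme. Each pass is meant to raise the index by one.

> **Algorithm 1: Rank-increasing completion**
>
> 1. Start with no seeds. Repeat steps 2–4 a fixed number of times.
> 2. Apply finitely many local rules to obtain row vectors and sparse row-by-row matrices.
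> 3. Shrink finitely many spectral subspaces of these matrices. Clip and rescale the resulting basis vectors.
> 4. Turn all the vectors from steps 2 and 3 into additional seeds.
> 5. Apply local rules to obtain factors $X,Y$ and sets $\mathcal I,\mathcal J$ of size $\lceil(1-e^{-d^c})n\rceil$. Return $XY$, set to zero outside $\mathcal I\times\mathcal J$.

A choice of the rules and rational parameters is a *program*. The final algorithm runs the first $\lfloor\log n\rfloor$ programs in a fixed enumeration, for at most $n^4$ operations each. It discards outputs having an entry above $\log n$ in magnitude, and adds the zero matrix with arbitrary sets of the same size. It returns the candidate with least validation error on its set $\mathcal I\times\mathcal J$. We count real arithmetic exactly and charge $O(n^3)$ for a spectral decomposition.

## 3. Analysis on the tree

In this section every vertex has $\operatorname{Poisson}(d)$ children, $d$ is large, and $\mu\le1/\varepsilon$. The notation $\lesssim$ hides a factor $C\varepsilon^{-C}$ with $C$ absolute. We choose $c_0\le0.01$ so small that these factors are below $d^{0.01}$. Put $p_0=\exp(-d^{0.04})$, and write $\|\cdot\|_{2|\mathcal E}$ for a conditional $L^2$ norm.

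Condition (1.2) extends to trace-class $B$ and gives $\mathbb E\langle h,u\rangle^4\le(1+\mu)\|h\|^4$.

For section 5, we allow each vertex to carry the side observation $T^{1/2}u$ plus standard Gaussian noise, where $T=t\Sigma^2$. The spectrum is finite whenever $t>0$. For the algorithm, $t=0$.

**Definition 3.1.** Let $\mathcal F$ be the data available about the root label $u$. Let $0\preceq Q\preceq I$ have finite rank, and put $P=I-Q$. We say that $Q$ is *attained at scale $\theta$* if there are

- a $\sigma$-field $\mathcal E\subset\mathcal F$ independent of $u$,
- an $\mathcal E$-measurable operator $0\preceq R\preceq I$ and an event $G\in\mathcal E$ of probability at least $1-p_0$,
- an $\mathcal F$-measurable estimate $\tilde u$, with error $\delta=\Sigma(u-\tilde u)$,

such that the following hold.

(a) For every $h\in\ell^2$,
$$\mathbb E[\langle h,u-\tilde u\rangle^2\mid\mathcal E]\le h^\top Rh,\qquad \mathbb E[\langle h,\tilde u\rangle^4\mid\mathcal E]\le d^{0.02}\big(h^\top(I-R)h\big)^2.$$

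(b) $\mathbb E[R\mid G]\preceq P$.

(c) For every $0\preceq B\preceq I$ there is an $\mathcal E$-measurable $\omega\in[0,1]$ such that $\mathbb E[\omega(I-R)]\succeq(1-\varepsilon)Q$ and
$$\omega\,\big\|\big(\delta^\top B'\delta-\operatorname{tr}(B'\Sigma P\Sigma)\big)_+\big\|_{2|\mathcal E}\le\theta d^{0.92}\quad\text{for }B'\in\{B,I\}.$$

The bounds involving $Q$ are relative. This lets us follow components whose correlation with the data is arbitrarily small.

**Lemma 3.2.** *Suppose that $\Sigma^2\preceq\theta I$ and $\operatorname{tr}\Sigma^2\le d\theta$. Let $b$ be a finite-dimensional statistic with finite fourth moments, and let $W=\mathbb E[ub^\top]$. Then $sWW^\top$ is attained at scale $\theta$ for all small $s>0$. The range of $s$ is uniform when the dimension and fourth moments of $b$ are bounded.*

*Proof.* Take $\mathcal E$ trivial, $\tilde u=sWb$, $R=I-sWW^\top$ and $\omega=1$. Then
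$$\mathbb E\langle h,u-\tilde u\rangle^2=\|h\|^2-(2s+O(s^2))\|W^\top h\|^2,$$
and the fourth moment in (a) is $O(s^4)\|W^\top h\|^4$. The norm in (c) is at most $\sqrt\mu\|\Sigma^2\|_F+O(s)\le\theta\sqrt{\mu d}+O(s)$. ∎

Now suppose that each child attains $Q$ at a scale at most $2\theta$. Define
$$S=\Sigma P\Sigma,\qquad \Lambda=\Sigma Q\Sigma/\theta,\qquad P'=(I+T+\Lambda)^{-1},\qquad \Psi_\theta(Q)=I-P'.$$
For the next three lemmas, assume that
$$S\preceq4\theta I,\qquad \tau:=\Delta+\operatorname{tr}S+\theta\operatorname{tr}(\Lambda P')\le(1-20\varepsilon)d\theta. \tag{3.1}$$

For a child with label $v$ and data $\mathcal F$, put $\xi=\mathbb E[\Sigma v\mid\mathcal F]$, $C=\operatorname{Cov}(\Sigma v\mid\mathcal F)$ and
$$s=\Delta+\operatorname{tr}C+\varepsilon\Big(d\theta+\big\|\,\|\Sigma v-\xi\|^2\big\|_{2|\mathcal F}\Big). \tag{3.2}$$
Let $\mathcal R$ consist of the bounded positive definite operators $R$ satisfying
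$$R^{-1}\succeq I-\varepsilon\Lambda,\qquad \operatorname{tr}(\Lambda R)\le\operatorname{tr}(\Lambda P')+3\varepsilon d,\qquad \|\Lambda^{1/2}R\Lambda^{1/2}\|_F\le d^{0.55}.$$
Decreasing $R$ preserves these conditions. The first one says that $R-I\preceq\varepsilon R^{1/2}\Lambda R^{1/2}$. Since $\Sigma^2=\theta\Lambda+S$ and $\|S\|_F\le2\theta\sqrt d$, every $R\in\mathcal R$ satisfies
$$\operatorname{tr}(R-I)_+\le\varepsilon d,\qquad \|\Sigma R\Sigma\|_F\le2\theta d^{0.55}. \tag{3.3}$$

**Lemma 3.3.** *For every $R\in\mathcal R$,*
$$\Gamma(R):=d\,\mathbb E\frac{\xi\xi^\top}{s+\xi^\top R\xi}\succeq(1+\varepsilon)\Lambda.$$

*Proof.* Apply Definition 3.1 to the child with $B=(I-R)_+$, and call the child's operator $R^\circ$. The posterior mean minimizes quadratic loss, so
$$\operatorname{tr}C+\xi^\top R\xi=\mathbb E[v^\top\Sigma R\Sigma v\mid\mathcal F]+\operatorname{tr}((I-R)C)\le\mathbb E[v^\top\Sigma R\Sigma v+\delta^\top B\delta\mid\mathcal F].$$
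By (3.1) and (3.3),
$$\Delta+\operatorname{tr}(\Sigma^2R)+\operatorname{tr}(BS)=\Delta+\theta\operatorname{tr}(\Lambda R)+\operatorname{tr}S+\operatorname{tr}(S(R-I)_+)\le\tau+7\varepsilon d\theta.$$
The last norm in (3.2) is at most $4\|\,\|\delta\|^2\|_{2|\mathcal F}$. Hence (c), (1.2) and (3.3) give
$$s+\xi^\top R\xi\le\bar\tau+r,\qquad \bar\tau=(1-8\varepsilon)d\theta,$$
where $r\ge0$ and $\omega\|r\|_{2|\mathcal E}=O(\theta d^{0.92})$.

Fix $h$, and put $z=\langle\Sigma h,\tilde u\rangle$ and $\gamma=h^\top\Sigma(I-R^\circ)\Sigma h$. By (a),
$$\mathbb E[2\langle h,\Sigma v\rangle z-z^2\mid\mathcal E]\ge\gamma.$$
Use the inequality $x^2/y\ge2xw-w^2y$ with $x=\langle h,\xi\rangle$, $y=s+\xi^\top R\xi$ and $w=\omega z/\bar\tau$. Since $\omega^2\le\omega$, it yields
$$h^\top\Gamma(R)h\ge\frac d{\bar\tau}\,\mathbb E\big[\omega\gamma-\omega^2z^2r/\bar\tau\big].$$
Conditional Cauchy–Schwarz and (a) bound the second term by $O(d^{-0.07})\,\mathbb E[\omega\gamma]$. By (c), the right side is therefore at least $(1-\varepsilon)^2(1-8\varepsilon)^{-1}h^\top\Lambda h$. ∎

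Give the children of the root independent uniform arrival times $x_j\in[0,1]$, and define
$$R_x=\Big(I+T+\sum_{x_j\le x}\frac{\xi_j\xi_j^\top}{s_j}+(1-x)\Lambda\Big)^{-1}.$$
This process replaces the deterministic term $\Lambda$ by actual observations. It starts at $R_0=P'$. Between arrivals its derivative is $R\Lambda R$, and at an arrival it drops by $R\xi\xi^\top R/(s+\xi^\top R\xi)$. By Lemma 3.3, it is a supermartingale while it stays in $\mathcal R$.

Let $G$ be the event that $R_x\in\mathcal R$ for all $x$. For $0\preceq B\preceq I$, let $G_B$ be the event that
$$\operatorname{tr}(B\Sigma R_1\Sigma)\le\operatorname{tr}(B\Sigma P'\Sigma)+2\theta d^{0.6}.$$
Adding a child preserves both events.

**Lemma 3.4.** *We have $\mathbb P(G^c)\le p_0$ and $\mathbb P(G\setminus G_B)\le p_0$. Let $\omega\in[0,1]$ be a function of the children that vanishes outside $G$. If adding a child always leaves $\omega$ at least $1-\varepsilon/2$ times as large, then*
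$$\mathbb E[\omega R_1]\preceq\mathbb E[\omega]\,P'. \tag{3.4}$$

*Proof.* Define $\widehat R_x$ like $R_x$, but with coefficient $1-\varepsilon-x+c_x$ on $\Lambda$. Here $c_0$ is not involved: $c_x$ denotes a clock that starts at zero and runs at unit speed exactly when $\|\Lambda^{1/2}\widehat R_x\Lambda^{1/2}\|_F=d^{0.55}$. Thus the deterministic motion pauses at this barrier until an arrival lowers the norm.

Initially $\widehat R_0\preceq P'/(1-\varepsilon)$, which lies below the barrier. The first and third conditions defining $\mathcal R$ always hold, so $\widehat R_x$ stays bounded. Put
$$X_x=\operatorname{tr}(\Lambda\widehat R_x)+d^{1.1}c_x.$$
Whether or not the motion is paused, $X$ rises at rate $\operatorname{tr}(\Lambda\widehat R\Lambda\widehat R)$. Its jumps are downward and have size at most $d^{0.55}$. While $\widehat R\in\mathcal R$, their mean rate is at least $1+\varepsilon$ times the upward rate.

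Since $1-e^{-y}\ge y/(1+\varepsilon)$ for $0\le y\le\varepsilon$, the stopped process $\exp(\varepsilon d^{-0.55}X_x)$ is a supermartingale. Except with probability $p_0$, it follows that $X_x\le X_0+d^{0.6}$ throughout. On this event $\widehat R$ never leaves $\mathcal R$, and $c_1\le2d^{-0.1}\le\varepsilon$. Hence $R_x\preceq\widehat R_x$, so $G$ holds.

The same exponential argument applies to $\operatorname{tr}(B\Sigma R_x\Sigma)$, stopped on leaving $\mathcal R$. Its jumps are at most $2\theta d^{0.55}$ by (3.3). This bounds $\mathbb P(G\setminus G_B)$.

Finally, write $R_0-R_1$ as the sum of the drops minus $\int R_x\Lambda R_x\,dx$. Mecke's formula expresses the expectation of a sum over Poisson points by adding one independent point. With the hypothesis on $\omega$, it gives
$$\mathbb E[\omega(R_0-R_1)]\succeq\int_0^1\mathbb E\Big[\omega R_x\big((1-\varepsilon/2)\Gamma(R_x)-\Lambda\big)R_x\Big]dx\succeq0.\qquad∎$$

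**Lemma 3.5.** *The root attains $\Psi_\theta(Q)$ at scale $\theta$.*

*Proof.* Let $\mathcal E$ consist of the children's data and arrival times. Take $R=R_1$ and the event $G$ above. Property (b) is (3.4) with $\omega=1_G$.

The observation on edge $j$ is $y_j=\langle u,\xi_j\rangle+\sqrt{s_j}\,z_j$. Given $u$ and $\mathcal E$, the $z_j$ are independent and centered. By (3.2),
$$\mathbb E[z_j^2\mid\mathcal E]\le1,\qquad \mathbb E[z_j^4\mid\mathcal E]\lesssim1.$$
Treat the side observations as further equations of this form, with $s_j=1$ and $C_j=0$. Take the weighted ridge estimate $\tilde u=R\sum_j\xi_jy_j/s_j$. If $F$ has columns $R\xi_j/\sqrt{s_j}$, then
$$u-\tilde u=Ru-Fz,\qquad R^2+FF^\top=R.$$
This proves the first part of (a). The second follows from
$$\langle h,\tilde u\rangle=\langle(I-R)h,u\rangle+\langle F^\top h,z\rangle,\qquad \|(I-R)h\|^2+\|F^\top h\|^2=h^\top(I-R)h.$$

For (c), put $V_j=C_j/s_j$ and $V=\sum_jV_j$. The quantity $\delta^\top B\delta$ is the sum of a quadratic form in $u$, a bilinear form in $u$ and $z$, and a quadratic form $z^\top Hz$. Each coefficient matrix has Frobenius norm at most $2\|\Sigma R\Sigma\|_F$.

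Given $\mathcal E$, the variances of the first two terms are $\lesssim\|\Sigma R\Sigma\|_F^2$. The same holds for the mean of $\operatorname{Var}(z^\top Hz\mid u,\mathcal E)$. It remains to treat $\mathbb E[z^\top Hz\mid u,\mathcal E]$, which is a constant plus $u^\top(\sum_jH_{jj}V_j)u$.

The numbers $\operatorname{tr}(V_jV_k)$ lie in $[0,1]$, so their matrix has norm at most $\|V\|_F$. By (1.2), this last term has variance at most $\mu\|H\|_F^2\|V\|_F$. On $G$ we conclude that
$$\operatorname{Var}(\delta^\top B\delta\mid\mathcal E)\lesssim\theta^2d^{1.1}(1+\|V\|_F). \tag{3.5}$$

Now set
$$\omega=\frac{1_{G\cap G_B\cap G_I}}{1+d^{-0.7}\|V\|_F}.$$
The conditional mean of $\delta^\top B\delta$ is at most $\operatorname{tr}(B\Sigma R\Sigma)$. Thus (3.5), applied to $B$ and $I$, gives the deviation bounds in (c).

Since $\|V_j\|_F\le1$, this $\omega$ satisfies the hypothesis of (3.4). Properties (a) and (b) for a child give
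$$\|\mathbb EV_j\|_F\le\frac{\|S\|_F}{\varepsilon d\theta}+p_0\lesssim d^{-1/2}.$$
Hence $\mathbb E\|V\|_F^2\lesssim d$ and $\mathbb E\omega\ge1-\varepsilon$. By (3.4), $\mathbb E[\omega(I-R)]\succeq(1-\varepsilon)(I-P')$. ∎

We now iterate. Let $q_a(\theta)$ be the largest solution in $[0,1)$ of
$$\frac q{1-q}=\sigma_a^2\Big(t+\frac q\theta\Big). \tag{3.6}$$
Put $Q(\theta)=\operatorname{diag}(q_a)$ and $N_t(\theta)=\theta^{-1}\big(\Delta+\sum_a\sigma_a^2(1-q_a^2)\big)$. Then $N_0=N$ and $\sigma_a^2(1-q_a)\le\theta$. For $q_a>0$, the $a$th term of $N_t$ is $(1+q_a)q_a/(t\theta+q_a)$, so $N_t$ is decreasing.

**Theorem 3.6.** *Suppose that $N_t(\theta)\le(1-22\varepsilon)d$. Assume either that $t>0$, or that the columns carry ideal seeds of index at least $\#\{a:\sigma_a^2>\theta\}$.*

*(i) For every $\zeta>0$, an operator $Q\succeq Q(\theta)-\zeta I$ is attained at a finite depth, at rows and at columns. Let $x,x'$ be the posterior means at independent row and column roots, with events $G,G'$. Then*
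$$\mathbb E\Big[\Big(\sum_a\sigma_a(u_av_a-x_ax_a')\Big)^2\,\Big|\,G,G'\Big]\le\sum_a\sigma_a^2(1-q_a^2)+2\zeta\operatorname{tr}\Sigma^2. \tag{3.7}$$

*(ii) Let $t=0$ and $\theta=\sigma_{k+1}^2$. Let $e\perp\mathcal W$ be a unit eigenvector with eigenvalue $\sigma_{k+1}$. Suppose that the posterior mean of $u_e$ at a row root $o$ vanishes at every depth. Then there are $m_0$ and $c'>0$ such that, for large even $\ell$,*
$$\chi_\ell:=\mathbb E\sum_{w\text{ at depth }\ell}\big(\mathbb E[u_{oe}u_{we}\mid\mathcal F_{\ell+m_0}]\big)^2\ge c'(1-\varepsilon)^{-\ell},$$
*where $\mathcal F_L$ denotes the data to depth $L$.*

*Proof.* We first construct the starting operator. If $t>0$, take $Q=0$.

If $t=0$, sum over paths of length $m$ that end in a column, weighting each path by the product of its observations and the final seed. For any $w\in\mathcal W$, this gives a statistic whose correlation with the label is $d^m\Sigma^mw$. Polynomials in $\Sigma^2$ can remove any finite set of eigenvalues.

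Some fixed depth $m_0$ therefore supplies a statistic whose matrix $W$ has the following columns. For each $a$ with $\sigma_a^2>\theta$, the column is $e_a$ plus components with eigenvalues below $\sigma_a$. Start from $sWW^\top$ by Lemma 3.2.

Next consider iteration at a fixed scale $\vartheta\ge\theta$. For $t>0$, the scalar iterations converge to $Q(\vartheta)$. For $t=0$, the Woodbury identity gives
$$\Psi_\vartheta^\ell(sWW^\top)=\Sigma^\ell W\Big(\frac{\vartheta^\ell}sI+\sum_{m=1}^\ell\vartheta^{\ell-m}W^\top\Sigma^{2m}W\Big)^{-1}W^\top\Sigma^\ell.$$
By monotonicity, we get a lower bound by keeping only the columns with $\sigma_a^2>\vartheta$. After dividing column $a$ by $\sigma_a^\ell$, the outer factors converge to the vectors $e_a$. The matrix in parentheses converges to $\operatorname{diag}\big((1-\vartheta/\sigma_a^2)^{-1}\big)$. So the iterates dominate operators converging to $Q(\vartheta)$. Each iterate also dominates a positive multiple of $W'W'^\top$ for a matrix $W'$ of the same form as $W$. The argument can thus be restarted at another scale.

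Choose scales $\theta_0>\theta_1>\dots>\theta_m=\theta$ with $\theta_{i+1}\ge(1-\varepsilon)\theta_i$. Take $\theta_0$ so large that Lemma 3.2 applies and (3.1) holds for every $Q$. Iterate for a long time at each scale in turn.

The iterates at scale $\theta_{i+1}$ dominate those obtained by continuing at $\theta_i$. They consequently dominate operators close to $Q(\theta_i)$. Moreover,
$$\tau=\Delta+\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma Q\Sigma Q'),\qquad Q'=I-P',$$
decreases in both $Q$ and $Q'$. Since $\theta_iN_t(\theta_i)\le(1-22\varepsilon)d\theta_i$, condition (3.1) holds at every step. Lemma 3.5 proves the first assertion of (i).

The event $G$ is independent of $u$, so (a) and (b) give $Q_G:=\mathbb E[xx^\top\mid G]\succeq Q$. The left side of (3.7) equals $\operatorname{tr}\Sigma^2-\operatorname{tr}(\Sigma Q_G\Sigma Q'_{G'})$. This proves (3.7).

For (ii), give each vertex at depth $\ell$ the additional observation $\sqrt{s'}\,u_e$ plus standard Gaussian noise. The starting operator becomes $s(WW^\top+s'ee^\top)$, with $s$ independent of $s'\le1$. Since $e\perp W$, the $e$-coordinate evolves separately.

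Run the preceding schedule and then continue at scale $(1-\varepsilon)\theta$, where (3.1) still holds. To first order in $s'$, each further step multiplies the $e$-coordinate by $(1-\varepsilon)^{-1}$. Hence
$$\liminf_{s'\to0}\mathbb Ex_e^2/s'\ge c'(1-\varepsilon)^{-\ell}.$$
In a Gaussian channel, the derivative of $\mathbb Ex_e^2$ in $s'$ is $\mathbb E\sum_w\operatorname{Cov}(u_{oe},u_{we}\mid\text{data})^2$. As $s'\to0$, this converges to $\chi_\ell$, with domination supplied by the fourth moments. ∎

## 4. The error of the algorithm

Let $d'=(1-3\varepsilon)d$ be the main density. We apply section 3 at degree $d'$. Fix $\theta_*>\theta((1-d^{-c})d)$, which satisfies the hypothesis on $N$ in Theorem 3.6. Put $K=\#\{a:\sigma_a^2>\theta_*\}$.

**Lemma 4.1.** *Let $h$ be a hint of index exactly $k<K$. Let $e\perp\mathcal W$ be a unit eigenvector with eigenvalue $\sigma_{k+1}$, and let $\zeta>0$. There are $\gamma,c_1>0$ and a choice of steps 2 and 3, using reserve density $\zeta$, that return boundedly many vectors $f\in[-1,1]^n$. If the seeds follow $h$ within $\gamma$, then, except with probability $\zeta+o(1)$, one of them satisfies*
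$$\Big|n^{-1}\sum_if_iu_{ie}\Big|\ge c_1.$$

*Proof.* Such an $e$ exists by the definition of the index. If the posterior mean of $u_e$ is nonzero at some depth, a local rule approximating it gives $f$. Otherwise Theorem 3.6(ii) applies.

For rows $i,i'$ at distance $\ell$, let $B_{ii'}$ be the posterior mean of $u_{ie}u_{i'e}$ under the hint $h$, given the ball of radius $\ell+m_0$ around $i$. Set it to zero if its magnitude exceeds $C^\ell$. Also set it to zero unless the ball of radius $2\ell+m_0$ is a tree with at most $C^\ell$ vertices.

The shape of the tree is independent of the labels, and the second moment of its size grows at most exponentially. The entries have bounded fourth moments. For large $C$, truncation therefore reduces $\chi=\chi_\ell$ by at most $1$.

Approximate the entries by local rules and symmetrize $B$. With $a$ as in Lemma 2.2 and $\gamma$ small, we have with probability $1-o(1)$
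$$a^\top Ba\ge\chi/2,\qquad \|B\|_F^2\le2\chi n,\qquad \|B\|\le C^{2\ell}.$$

Let $\Pi_y$ project onto the eigenvectors of $B$ with eigenvalues above $y$. Then
$$a^\top Ba\le\int_0^{\|B\|}\|\Pi_ya\|^2dy,$$
and the range $y\le\chi/8$ contributes at most $\chi/4$. Hence one of $O(\ell)$ dyadic values $y\in[\chi/8,C^{2\ell}]$ satisfies $y\|\Pi_ya\|^2\ge\chi/(C'\ell)$.

This projection has rank at most $\rho n$, where $\rho=2\chi/y^2$ lies in $[C^{-4\ell},128/\chi]$. Since $\chi$ grows exponentially, there is a $\beta>0$ independent of $\ell$ such that, for large $\ell$,
$$\|\Pi_ya\|^2\ge\frac{\sqrt{\chi\rho/2}}{C'\ell}\ge\rho^{1/2-\beta}.$$
Take $\ell$ large enough for Lemma 2.2, and apply that lemma to each dyadic value.

One of the boundedly many final basis vectors has inner product with $a$ bounded away from zero. Multiply it by $\sqrt n$, clip it at a large constant, and rescale. The fourth moment of $u_e$ shows that clipping preserves a nonzero correlation. ∎

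**Theorem 4.2.** *There are absolute constants $c>0$ and $d_0$ with the following property. The algorithm of section 2 receives only the sample and $d$, and uses $O(n^5)$ operations. Fix $d\ge d_0$, $\Delta\ge0$ and any $\mu$-incoherent model (1.1) with $\mu\le d^c$. The algorithm omits at most $e^{-d^c}n$ rows and as many columns, and*
$$\limsup_{n\to\infty}\mathbb E[\text{trimmed error}]\le D\big((1-d^{-c})d\big). \tag{4.1}$$
*For the full error, the same bound holds with the additional term $2(1+\mu)e^{-d^c/2}\sum_a\sigma_a^2$.*

*Proof.* We prove the following assertion by induction on $k\le K$.

*For every $\zeta>0$, there are a choice of $k$ passes, using reserve density at most $\zeta$, and a compact set $\mathcal C$ of hints of index at least $k$. For every $\gamma>0$, except with probability $\zeta+o(1)$, the seeds follow within $\gamma$ one of finitely many members of $\mathcal C$.*

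For $k=0$, use the empty hint. Assume the assertion for $k<K$ with $\zeta/3$ in place of $\zeta$. A member of $\mathcal C$ with index above $k$ has a neighborhood of such hints.

For any other member $h$, apply Lemma 4.1 with $\zeta/3$. Choose $L$ so large that (2.1) turns its successful vector into a function $m\in\mathcal M_L$ with
$$|\mathbb E[v_em]|\ge c_1\sigma_{k+1}/(2L).$$
Since $e\perp\mathcal W$, adjoining any such $m$ to $h$ raises the index. By openness and compactness, the same holds for all hints in a small closed neighborhood of $h$. Take this neighborhood small enough for Lemma 4.1 as well.

Cover $\mathcal C$ by the interiors of finitely many of these neighborhoods. Run all the corresponding procedures, sharing their reserve masks. Convert every output into seeds, using new masks of total density $\zeta/3$. The factor $\nu$ in the seed means does not affect the index.

Only the procedure for one neighborhood containing the current hint has to succeed. That neighborhood is determined before the new masks are drawn. By Lemma 2.1, the enlarged hints lie in a finite union of compact sets of index at least $k+1$. This completes the induction.

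For each hint in the final compact set, approximate the posterior means and events of Theorem 3.6(i) by local rules, keeping finitely many coordinates. These rules remain accurate in a neighborhood of the hint, so finitely many of them suffice. The events retain more than $(1-e^{-d^c})n$ rows and columns.

Let $\theta_*$ decrease to $\theta((1-d^{-c})d)$. For each $\zeta>0$, we obtain finitely many programs such that, except with probability $\zeta+o(1)$, one has trimmed error at most $D((1-d^{-c})d)+\zeta$. Each uses $O(n^3\log\log n)$ operations and has bounded output. For large $n$, all of them are therefore among the candidates.

The validation set has order $n$ entries, and there are $O(\log n)$ candidates bounded by $\log n$. By Chebyshev's inequality, their validation errors are uniformly accurate to $o(1)$, except with probability $n^{-1/2}$. The noise contributes the same mean to each, because the sets have equal sizes.

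The zero candidate makes the least trimmed error uniformly integrable. Letting $\zeta\to0$ proves (4.1). For the omitted entries, use Cauchy–Schwarz and $\mathbb EM_{11}^4\le(1+\mu)^2(\sum_a\sigma_a^2)^2$. ∎

## 5. Lower bounds and minimax constants

In the next two results, the labels are standard Gaussian and $d\ge d_0$. The estimator may know the model and use unlimited time. Write $\eta=d^{-c}$.

**Theorem 5.1.** *Let $\Delta>0$. For every estimator, the lower limit $\mathcal L$ of its expected trimmed error satisfies*
$$\log\Big(1+\frac{\mathcal L}\Delta\Big)\ge(1-\eta)\log\Big(1+\frac{D((1+\eta)d)}\Delta\Big). \tag{5.1}$$

*Proof.* Revealing the coordinates beyond a large index, and then letting that index grow, reduces the claim to a finite spectrum.

For $t>0$, solve (3.6) together with $N_t(\theta)=x$. Write
$$D_t(x)=\sum_a\sigma_a^2(1-q_a^2),\qquad \ell_t(x)=\tfrac12\log(1+D_t(x)/\Delta),\qquad \Phi(t,x)=\int_0^x\ell_t(y)\,dy.$$
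We need the identity
$$\Phi(t,x)=\int_t^\infty\sum_a\sigma_a^2\Big(\frac1{1+s\sigma_a^2}-1+q_a(s,x)\Big)ds. \tag{5.2}$$
To prove it, put $r_a=(1-q_a)(1+t\sigma_a^2)$ and consider
$$\frac x2\log\Big(1+\frac{\sum_a\sigma_a^2(1-q_a^2)}\Delta\Big)+\sum_a(r_a-1-\log r_a).$$
This expression is stationary in $q$ at our solution. Its value there vanishes at $x=0$ and has $x$-derivative $\ell_t(x)$, so it equals $\Phi$. Its $t$-derivative is minus the integrand in (5.2). Finally, $\Phi\to0$ as $t\to\infty$.

Set $d_+=(1+\eta)d$, $d_1=(1+\eta/2)d$, $\theta=\theta(d_+)$ and $t=\eta^2/(16\theta)$. At this $\theta$, (3.6) reads $\sigma_a^2(1-q_a)/\theta=q_a/(q_a+t\theta)$. Considering $q_a\ge\eta/4$ and $q_a<\eta/4$ separately shows that the side information leaves each $1-q_a^2$ at least $1-\eta/4$ times as large. Consequently $N_t(\theta)\ge d_1$, and
$$D_t(d_1)\ge(1-\eta/4)D(d_+),\qquad D_t(0)\le2\sum_a\min(\sigma_a^2,1/t)\le32\eta^{-2}D(d_+). \tag{5.3}$$

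Give each position an independent uniform arrival time in $[0,n]$. Let $n\mathbb I$ be the mutual information between the labels and the observations arriving before $d_1$, conditional on the side observations at level $t$. We bound $\mathbb I$ in two ways. Put $\ell_0=\ell_t(0)$.

*Lower bound.* In a Gaussian channel, the derivative of mutual information in the signal-to-noise ratio is half the minimum squared error [10]. Raise the side information from $t$ to infinity. It follows that $n\mathbb I$ is at least half the integral over $s\ge t$ of the reduction, due to the sample, in the total squared error of the $2n$ weighted labels.

Apply Theorem 3.6 at each $s$, using $R\preceq(I+s\Sigma^2)^{-1}$ outside $G$. Fatou's lemma and (5.2) give
$$\liminf\mathbb I\ge(1-\eta^9)\Phi\big(t,(1-\eta^9)d_1\big)\ge\Phi(t,d_1)-C\eta^9d\ell_0. \tag{5.4}$$

*Upper bound.* An arriving entry with posterior variance $V$ contributes at most $\frac12\log(1+V/\Delta)$. Its position is uniform among those not yet observed.

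Suppose that an estimator using the past has error $E$ on a set of positions whose complement has expected density $p\le2/d$. By Jensen's inequality, that set contributes at most $\frac12\log(1+E/\Delta)$ per arrival.

On the complement, use the estimate from the side observations alone. Its error is a Gaussian polynomial of degree two, so its fourth moment is at most $81D_t(0)^2$. The complement therefore contributes at most
$$\frac p2\log\Big(1+\frac{9D_t(0)}{\sqrt p\,\Delta}\Big)\le9\sqrt p\,\ell_0.$$

Before time $\sqrt d$, use the trivial bound $\ell_0$. Between $\sqrt d$ and $d$, use (3.7). Between $d$ and $d_1$, use the given estimator. Along a subsequence realizing $\mathcal L$, this gives
$$\limsup\mathbb I\le\Phi(t,d)+\frac{\eta d}4\log(1+\mathcal L/\Delta)+C\eta^9d\ell_0.$$
Comparison with (5.4) yields
$$\tfrac12\log(1+\mathcal L/\Delta)\ge\ell_t(d_1)-C\eta^8\ell_0.$$
Now (5.3) and concavity of the logarithm give (5.1). ∎

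For noiseless data, the tail of the spectrum supplies the noise that this argument needs.

**Lemma 5.2.** *Let $\Delta=0$, and suppose that $\sigma_{a+1}\ge e^{-d}\sigma_a>0$ for $a\ge K$. Then (5.1) holds, up to subtracting $1/d$ on the right, for estimation of the first $K$ terms of (1.1). Here $\Delta$ is replaced by $\Delta_K=\sigma_{K+\lceil4d\rceil}^2$, and $D$ is computed from $\sigma_1,\dots,\sigma_K$ and $\Delta_K$.*

*Proof.* Reveal the positions arriving before $d_1$ and the coordinates beyond $K$ of every column label. In a row with $m$ such positions, the tail is a Gaussian vector with a known covariance $H_i$. Write it as white noise of variance
$$\Delta_i=\min(\Delta_K,\lambda_{\min}(H_i))$$
plus an independent remainder, and reveal the remainder.

Adding noise brings every variance up to $\Delta_K$. Thus (5.4) remains valid, and the tree estimates can still be computed with the same error laws. The given estimator can also still be computed. In the upper bound, an arrival in row $i$ gains at most $\frac12\log(\Delta_K/\Delta_i)$.

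If $m\le2d$, then $H_i\succeq\Delta_KFF^\top$ for an $m\times\lceil4d\rceil$ standard Gaussian matrix $F$. The probability that $\lambda_{\min}(FF^\top)<1$ is exponentially small in $d$, and $\mathbb E\operatorname{tr}(FF^\top)^{-1}\le2$. So $\mathbb E\log(\Delta_K/\Delta_i)$ is exponentially small in this case.

If $m>2d$, use $4m$ tail coordinates to bound that expectation by $O(md)$. The degree has an exponentially small tail in this range. The total additional information per row is therefore exponentially small, which proves the lemma. ∎

Define the minimax error of a class as the infimum over estimators of the supremum over its models of $\limsup_n\mathbb E[\text{error}]$.

**Theorem 5.3.** *Fix $\mu\ge2$ and restrict each class in the table of section 1 to $\mu$-incoherent models. As $d\to\infty$, the minimax errors are those in the table. The first three lines hold for both the full and the trimmed error, and the last holds for the trimmed error. The algorithm of Theorem 4.2 attains all four.*

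*Proof.* The maximum of $g(x)/x^{p/2}$ is $\kappa_p$, attained at $x_p=(2+p)/(2p)$. On the Schatten ball,
$$D=\theta\sum_ag(\sigma_a^2/\theta)\le\kappa_p\theta^{1-p/2},\qquad \theta=(\Delta+D)/d.$$
With Theorem 4.2, this gives the first two upper bounds.

Equality holds asymptotically for $\lfloor(x_p\theta)^{-p/2}\rfloor$ singular values equal to $\sqrt{x_p\theta}$, where $\theta$ solves $d=\Delta/\theta+\kappa_p\theta^{-p/2}$. For $\Delta>0$, apply Theorem 5.1 to this spectrum.

For $\Delta=0$, append $\lceil4d\rceil$ singular values equal to $d^{-L}$, followed by a geometric sequence with ratio $1/2$. For large fixed $L$, this tail is negligible both in the Schatten constraint and in the error. Rescale by $1-o(1)$ and apply Lemma 5.2. Since $\log(D/\Delta_K)=O(\log d)$, the factor $1-\eta$ costs only a factor $1-o(1)$ in the error.

For the last two lines, $D$ increases with each singular value, so it suffices to consider the extreme spectra. For $\sigma_a=a^{-\alpha}$, a Riemann sum gives
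$$N(\theta)\sim\theta^{-1/(2\alpha)}\Big(2-\frac1{2\alpha+1}+\frac1{2\alpha-1}\Big)=\frac{8\alpha^2}{4\alpha^2-1}\,\theta^{-1/(2\alpha)}.$$
For $\sigma_a=e^{-ba}$, summing geometric series gives $N(\theta)=b^{-1}\log(1/\theta)+O(1)$. These yield the upper bounds.

For the lower bounds, apply Lemma 5.2 with $K=\lceil d\log d\rceil$. The discarded energy is negligible in both cases. The loss in the logarithm of the error is $O(\eta\log d)=o(1)$ for the power law, and $O(\eta d\log d)=o(d)$ for exponential decay. ∎

## 6. Comparison with computational results

We report no new experiments. Table 4.4 of [24] used $n=500$ with sampling ratios $0.04$ and $0.08$, which correspond to $d=20$ and $d=40$. The following table sets its relative errors beside $(D(d)/\sum_a\sigma_a^2)^{1/2}$.

| $\sigma_a$ | $d$ | Curve (1.3) | LMaFit, increasing rank | APGL [23] |
|---|---|---|---|---|
| $a^{-3}$ | 20 | 4.2e-3 | 8.96e-3 | 6.48e-1 |
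| $a^{-3}$ | 40 | 7.9e-4 | 1.13e-3 | 2.00e-1 |
| $e^{-0.3a}$ | 20 | 1.7e-1 | 4.08e-1 | 7.50e-1 |
| $e^{-0.3a}$ | 40 | 1.2e-2 | 1.98e-2 | 3.31e-1 |

Our theorems do not apply at these sizes. Still, the LMaFit errors lie within a factor of $2.5$ of the limiting curve, which suggests that its rank heuristic was close to optimal on these tests.

## 7. Conclusion

In the sparse limit, the singular values of an incoherent model determine an error that one polynomial-time algorithm guarantees without any knowledge of the model. For the classes in Theorem 5.3, this error is minimax and Gaussian factors are least favorable. Neither adaptation nor polynomial running time changes the leading constant, or the exponent in the case of exponential decay.

The size of $n$ that is required depends on the model and may be enormous. We have not treated $d$ growing with $n$ at a prescribed rate, and we have not analyzed the LMaFit iteration itself. It remains open whether a practical least-squares scheme reaches the same curve.
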